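# Sharp Acceptance Probabilities for SGHMC over Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garriga-Alonso and Fortuin (2021) proved that one step of stochastic gradient Hamiltonian Monte Carlo (SGHMC) has Metropolis–Hastings acceptance probability zero. After two steps the transition density is positive, and their argument no longer applies. We treat every number of steps. Take $N$ steps of small size $h$ in dimension $d$, with exact gradients, on a smooth target that satisfies a log-Sobolev inequality. Then every correction based on momentum reversal accepts with probability at most $(1-N^{-2})^{cd}e^{-ch^2d}$. Gaussian targets show that this is sharp up to the constant. We also compute the exact small-step limit of the best acceptance probability, and bound it for short trajectories with stochastic gradients and arbitrary targets.

## 1. Introduction

Sampling from a high-dimensional posterior often means simulating a continuous-time process with a numerical integrator. The integrator introduces bias, which a Metropolis–Hastings (MH) test can remove. On large data sets the test is expensive, so it is natural to take many cheap steps and test only the end point (Zhang et al., 2020).

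SGHMC (T. Chen et al., 2014) is a widely used integrator for this purpose. Garriga-Alonso and Fortuin (2021, Theorem 1) showed that a single SGHMC step never passes a test based on momentum reversal, because the reversed step lies outside the support of the kernel. A product of one-step ratios therefore vanishes too. However, the $N$-step kernel has an everywhere positive density once $N\ge2$. A test that uses this density accepts with positive probability, and no argument about supports can say how large that probability is.

We know of no earlier upper bound on it. The closest quantitative work is by Katsoulakis et al. (2014), who measure the irreversibility of integrators in fixed dimension, assuming positive one-step densities. On the constructive side, Zhang et al. (2020) correct SGHMC after adding half position steps at the ends of the trajectory. Riou-Durand and Vogrinc (2022) correct trajectories of the symmetric integrator known as OBABO or gradient-guided Monte Carlo (GGMC; Horowitz, 1991). On smooth product targets, their acceptance probability stays of order one when $h\asymp d^{-1/4}$.

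We prove the following.

- For every $N\ge1$, the acceptance probability of SGHMC is at most $(1-N^{-2})^{cd}e^{-ch^2d}$, and both factors are sharp (Sec. 3). The known zero is the case $N=1$. Acceptance of order one thus requires both $N\gtrsim\sqrt d$ and $h\lesssim d^{-1/2}$. We need no convexity and no third derivatives.
- As $h\to0$, the best acceptance probability of a splitting integrator tends to an explicit beta probability, which depends only on $d$ and on when the noise is injected (Sec. 4).
- With $L$-Lipschitz stochastic gradients, the bound $(1-N^{-2})^{cd}$ holds for every target distribution on phase space, provided $N^3h^2L$ is small (Sec. 5).

## 2. Background: corrections with momentum reversal

Let $\pi\propto e^{-U}$ on $\mathbb R^d$. By rescaling, we take the mass matrix to be the identity and the temperature to be one. The Boltzmann distribution of the state $s=(\theta,m)$ is then $\mu=\pi\otimes\mathcal N(0,I)$. With friction $\gamma>0$, the SGHMC kernel $g$ is given by

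$$
m_k=\beta m_{k-1}-h\nabla U(\theta_{k-1})+\sigma\epsilon_k,\qquad \theta_k=\theta_{k-1}+hm_k. \tag{1}
$$

Here $\beta=1-\gamma h\in[0,1)$, $\sigma^2=2\gamma h$, and the $\epsilon_k$ are independent standard Gaussians. We write $t=Nh$, $F(\theta,m)=(\theta,-m)$ and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

To allow stochastic gradients, let $\zeta$ be the sequence of minibatches, drawn independently of $s_0$ and the noise. Step $k$ then uses a function $f_{k,\zeta}$ in place of $\nabla U$. The backward move uses $\zeta^\dagger$, where $\dagger$ is any involution preserving the law of $\zeta$, such as reversing the order. For exact gradients, $\zeta$ is absent.

Draw $s_0$ from the target, and let $\Gamma$ be the law of $(s_0,\zeta,s_N)$. A *correction* is an accept/reject rule for which the accepted part of $\Gamma$ is invariant under the reversal

$$
(s,\zeta,s')\mapsto(Fs',\zeta^\dagger,Fs). \tag{2}
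$$

This is detailed balance up to a momentum flip. The rule may inspect the whole trajectory and use additional randomness.

Let $A_N$ be the largest mean acceptance probability of any correction, and let $\Gamma^\dagger$ be the image of $\Gamma$ under (2). The accepted part lies below both $\Gamma$ and $\Gamma^\dagger$, and the MH rule attains their minimum (Tierney, 1998; Andrieu et al., 2020). Hence

$$
A_N=\text{total mass of }\Gamma\wedge\Gamma^\dagger. \tag{3}
$$

The theorem of Garriga-Alonso and Fortuin gives $A_1=0$. Indeed, $\Gamma$ lives on $\{\theta'-\theta=hm',\ m'\ne m\}$, while $\Gamma^\dagger$ lives on $\{\theta'-\theta=hm\}$.

**Conditioning on acceptance.** Our exponential bounds use Marton's (1986) method of conditioning on an event and applying a transport inequality. Let $\mathbb P$ be the law of $(s_0,\zeta,\epsilon_1,\dots,\epsilon_N)$. For a rule that accepts with probability $e^{-\kappa}>0$, let $\mathbb Q$ be their law given acceptance. Then $\mathbb Q\le e^\kappa\mathbb P$, so $\mathrm{KL}(\mathbb Q|\mathbb P)\le\kappa$. We use two facts.

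**(T1)** A law $\rho$ satisfies a log-Sobolev inequality (LSI) with constant $C_{\rm LS}$ if $\mathrm{KL}(\nu|\rho)\le C_{\rm LS}\int|\nabla\log(d\nu/d\rho)|^2d\nu$ for all $\nu$. This property tensorises, holds for the standard Gaussian with constant $1/2$, and implies $W_2^2(\nu,\rho)\le4C_{\rm LS}\mathrm{KL}(\nu|\rho)$ (Talagrand, 1996; Otto and Villani, 2000).

**(T2)** Under $\mathbb Q$, for each $0\le j<N$, we can construct independent standard Gaussians $\epsilon'_{j+1},\dots,\epsilon'_N$ that are independent of $(s_0,\zeta,\epsilon_1,\dots,\epsilon_j)$ and satisfy $\sum_{i>j}\|\epsilon_i-\epsilon_i'\|^2\le2\kappa$. This follows from the chain rule for KL and a conditional application of (T1).

## 3. SGHMC acceptance probabilities are exponentially small

In this section gradients are exact and the target is $\mu$. We assume that $U\in C^2$, that $\nabla^2U$ has operator norm at most $L$, and that $\pi$ satisfies an LSI with constant $C_{\rm LS}$. Here and in the appendices, the positive constants $c,C,h_0$ depend only on $(\gamma,L,C_{\rm LS})$, and $c,C$ may change from line to line.

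**Theorem 1.** *For all $d\ge1$, $N\ge1$ and $0<h\le h_0$, the following hold.*

*(a) The best acceptance probability satisfies*
$$A_N\le(1-N^{-2})^{cd}\,e^{-ch^2d}.$$

*(b) If $Nh\ge1$, any accept/reject rule for the proposal $s_N$ that leaves $\mu$ invariant accepts with probability at most $e^{-ch^2d}$. The rule need not satisfy any form of detailed balance, and it may do anything after a rejection.*

*(c) If $U(\theta)=|\theta|^2/2$, then $A_N\ge\frac12(1-N^{-2})^{Cd}e^{-Ch^2d}$.*

The two factors in (a) have different causes. On a short trajectory, the noise arrives half a step too early on average. On a long one, the chain approaches a law in which position and momentum are correlated.

To describe that law, put $\lambda=\sqrt{(1+\beta)/2}$, $\bar h=h/\lambda$ and

$$
\Psi(\theta,m)=\big(\theta,\ \lambda m-\tfrac{\bar h}2\nabla U(\theta)\big).
$$

Let $\mu^*$ be the law of $\Psi^{-1}(s)$ for $s\sim\mu$. We prove the next lemma in Appendix A.

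**Lemma 2.** *For every $\delta>0$ there are $t_1,h_1>0$, depending only on $(\delta,\gamma,L,C_{\rm LS})$, with the following property. For each $h\le h_1$ there is an integer $1\le n\le t_1/h$ such that every law $\nu$ with finite second moment satisfies*

$$
W_2(\nu g^n,\mu^*)\le\tfrac12W_2(\nu,\mu^*)+\delta h\sqrt d .
$$

**Proof of Theorem 1.** Part (c) is a Gaussian calculation, given in Appendix B. Since $A_1=0$, and $-\log(1-N^{-2})\le2N^{-2}$ for $N\ge2$, part (a) follows once we show that every correction has

$$
\kappa\ge cd\,(N^{-2}+h^2). \tag{4}
$$

*Preliminaries.* Integration by parts gives $\mathbb E_\pi|\nabla U|^2=\mathbb E_\pi\Delta U\le Ld$. The update (1) is $(1+Ch)$-Lipschitz in the state. Two runs therefore satisfy

$$
|s_k-s_k'|\le Ce^{Ckh}\big(|s_0-s_0'|+\sqrt{kh}\,|\epsilon-\epsilon'|\big), \tag{5}
$$

where $\epsilon$ denotes the whole noise vector.

If $(\theta,m)\sim\mu$ and $\tilde m=(\beta m+\sigma\epsilon_1)/\sqrt{1+\gamma^2h^2}$, then $(\theta,\tilde m)\sim\mu$. The Hamiltonian flow preserves $\mu$, and in time $h$ it takes this point to $(\theta+h\tilde m,\tilde m-h\nabla U(\theta))$, up to an $L^2$ error $Ch^2\sqrt d$. The SGHMC step from $(\theta,m)$ has the same expansion. Thus $W_2(\mu g,\mu)\le Ch^2\sqrt d$, and

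$$
W_2(\mu g^j,\mu)\le Ch\sqrt d\qquad\text{for }jh\le1. \tag{6}
$$

*Short trajectories.* Suppose $t\le t_0$, where $t_0\le1$ is a small constant. Define

$$
u=m_N-m_0,\qquad w=\frac{\theta_N-\theta_0}{t}-\frac{m_0+m_N}2. \tag{7}
$$

The reversal (2) sends $(u,w)$ to $(u,-w)$, so $\mathbb E_{\mathbb Q}\langle u,w\rangle=0$. We now show that the mean under $\mathbb P$ is positive.

Write $\Delta_k=m_k-m_0$, so that $u=\Delta_N$ and $w=N^{-1}\sum_{k=1}^N\Delta_k-\Delta_N/2$. Summing the identity $|m_k-m_0|^2-|m_N-m_k|^2=\langle u,2m_k-m_0-m_N\rangle$ over $k$ gives

$$
2N\langle u,w\rangle=|u|^2+\sum_{k=1}^{N-1}\big(|\Delta_k|^2-|m_N-m_{N-k}|^2\big). \tag{8}
$$

We also have $\Delta_k=\sigma\sum_{j\le k}\epsilon_j-h\sum_{j<k}(\gamma m_j+\nabla U(\theta_j))$. By (6) and (5), respectively,

$$
\big|\,\|\Delta_k\|_{\mathbb P}-\sqrt{2\gamma khd}\,\big|\le Ct\sqrt d,\qquad
|\Delta_k-\Delta_k'|\le C\big(t|s_0-s_0'|+\sqrt t\,|\epsilon-\epsilon'|\big). \tag{9}
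$$

Under $\mathbb P$, the increment $m_N-m_{N-k}$ is distributed as $\Delta_k$ started from $\mu g^{N-k}$. By (6) and (9), its $L^2$ norm differs from that of $\Delta_k$ by at most $Cth\sqrt d$. Both norms are at most $C\sqrt{td}$. The sum in (8) thus has expectation at most $CNt^{3/2}hd=Ct^{5/2}d$ in absolute value. Also $\mathbb E_{\mathbb P}|u|^2\ge(2\gamma-C\sqrt t)\,td$. For $t_0$ small enough,

$$
\mathbb E_{\mathbb P}\langle u,w\rangle\ge\frac{\gamma td}{2N}.
$$

By (T1), we can couple $\mathbb P$ and $\mathbb Q$ within $L^2$ distance $C\sqrt\kappa$. By (9), this changes $u$ and $w$ by at most $C\sqrt{t\kappa}$ in $L^2$. Hence $d/N\le C(\sqrt{d\kappa}+\kappa)$, which gives $\kappa\ge cd/N^2$. Since $h\le1/N$, this proves (4).

*Long trajectories.* Suppose $t\ge t_0$, and let $\bar\theta$ be the mean of $\pi$. The function $\langle\theta-\bar\theta,m\rangle$ has mean zero under $\mu$. Under $\mu^*$ its mean is

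$$
\frac{\bar h}{2\lambda}\,\mathbb E_\pi\langle\theta-\bar\theta,\nabla U\rangle=\frac{\bar hd}{2\lambda}\ge\frac{hd}2.
$$

The LSI implies a Poincaré inequality, so $\|\theta-\bar\theta\|\le C\sqrt d$. By Cauchy–Schwarz, the two means differ by at most $C\sqrt d\,W_2(\mu,\mu^*)$. Therefore

$$
W_2(\mu,\mu^*)\ge c_1h\sqrt d \tag{10}
$$

for a constant $c_1>0$. Fix $\delta=c_1/4$, and take $n$ and $t_1$ from Lemma 2.

Let $\nu_k$ be the law of $s_k$ under $\mathbb Q$. Clearly $\nu_0\le e^\kappa\mu$. By the reversal symmetry, also $\nu_N\le e^\kappa\mu$. By (T1), both laws are within $C\sqrt\kappa$ of $\mu$. By (T2) and (5),

$$
W_2(\nu_k,\nu_jg^{k-j})\le C\sqrt\kappa\qquad\text{for }0\le j\le k\le N,\ k-j\le n.
$$

Extend the sequence periodically by $\bar\nu_k=\nu_{k\bmod N}$. The multiples of $N$ cut a window of $n$ steps into at most $t_1/t_0+2$ pieces. Each piece, and each jump from $\nu_N$ to $\nu_0$, contributes an error $C\sqrt\kappa$. Later steps in the window amplify it by at most $e^{Ct_1}$. Hence $W_2(\bar\nu_{j+n},\bar\nu_jg^n)\le C\sqrt\kappa$ for every $j$.

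Put $D=\max_kW_2(\bar\nu_k,\mu^*)$, which is finite because $\mathbb Q\le e^\kappa\mathbb P$. Lemma 2 and periodicity give $D\le D/2+\delta h\sqrt d+C\sqrt\kappa$. Together with (10), this yields

$$
c_1h\sqrt d\le D+W_2(\nu_0,\mu)\le\tfrac12c_1h\sqrt d+C\sqrt\kappa.
$$

So $\kappa\ge ch^2d$. Since $1/N\le h/t_0$, this proves (4).

For (b), the long-trajectory argument used symmetry only to obtain $\nu_N\le e^\kappa\mu$. That inequality holds for any rule preserving $\mu$, because $e^{-\kappa}\nu_N$ is part of the law of the next state. ∎

Theorem 1 covers the ideal MH rule, which integrates out all intermediate states. No implementation of a deferred test can therefore do better. To simulate one unit of time with acceptance of order one, SGHMC needs at least order $\sqrt d$ steps. On smooth product targets, GGMC needs only order $d^{1/4}$.

## 4. The timing of the noise determines the small-step limit

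We now fix the dimension and the number of steps, and let the duration $t$ tend to zero. The limit can be computed for general splitting integrators.

Consider a trajectory that follows $\dot\theta=m$, except for kicks at times $\tau_1t\le\dots\le\tau_nt$, with fixed $\tau_j\in[0,1]$. Kick $j$ is

$$
m\leftarrow\beta_jm-b_jt\,f_{j,\zeta}(\theta)+\sigma_j\epsilon_j.
$$

We assume $\beta_j=1+O(t)$, $b_j=O(1)$ and $\sigma_j^2/t\to2\gamma p_j$, where $p_j\ge0$ and $\sum_jp_j=1$. Each $f_{j,\zeta}$ is Lipschitz and independent of $t$. The target is $\mu$, with $U$ any continuous potential. Let $A(t)$ be the best acceptance probability (3).

Put $c_j=\frac12-\tau_j$. We assume $\sum_jp_jc_j^2>0$, which only excludes placing all the noise at the midpoint of the trajectory. Define

$$
r=\frac{\big|\sum_jp_jc_j\big|}{\big(\sum_jp_jc_j^2\big)^{1/2}}\in[0,1].
$$

**Theorem 3.** *Let $B\sim\mathrm{Beta}(d/2,1/2)$. Then*

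$$
\lim_{t\to0}A(t)=\Pr(B\le1-r^2)\le(1-r^2)^{d/2}.
$$

*In particular, $N$ steps of SGHMC satisfy*

$$
\lim_{h\to0}A_N=\Pr\Big(B\le\frac{N^2-1}{N^2+2}\Big).
$$

**Proof.** Define $u,w$ from the end points $s,s'$ as in (7). Then $u$ is the sum of the momentum jumps, and $w$ is their sum with weights $c_j$. We use the linear coordinates

$$
(\bar s,\hat u,\hat w)=\Big(\frac{s+s'}2,\ \frac u{\sqrt{2\gamma t}},\ \frac w{\sqrt{2\gamma t}}\Big),
$$

in which reversal is $(\bar s,\hat u,\hat w)\mapsto(F\bar s,\hat u,-\hat w)$. For fixed $\zeta$, these coordinates are a function of $(s,\epsilon)$. This function equals the linear map

$$
(s,u_0,w_0)=\Big(s,\ \sum_j\sqrt{p_j}\,\epsilon_j,\ \sum_jc_j\sqrt{p_j}\,\epsilon_j\Big)
$$

plus a remainder that tends to zero both pointwise and in Lipschitz constant. Changing the sign of $w$ if necessary, each coordinate of $u_0$ has correlation $r$ with the same coordinate of $w_0$.

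If $r=1$, the event $\langle\hat u,\hat w\rangle>0$ has probability tending to one and is disjoint from its reversal. So $A(t)\to0$.

If $r<1$, the linear map is onto. Append linear functions of $\epsilon$ to make it invertible. For small $t$ the perturbed map is then bi-Lipschitz. Its inverse converges pointwise, and its Jacobian converges in $L^\infty$. The density of $(s,\epsilon)$ is continuous, so a change of variables and Scheffé's lemma give convergence of the laws in total variation. Dominated convergence extends this to the joint law with $\zeta$.

By (3), the limit of $A(t)$ is therefore the overlap of the laws of $(u_0,w_0)$ and $(u_0,-w_0)$. Their log density ratio is a nonnegative multiple of $\langle u_0,w_0\rangle$. Conditioning on $u_0$, the overlap equals

$$
2\Pr\big(\langle u_0,w_0\rangle<0\big)=\Pr\big((1-r^2)Z^2>r^2\chi_d^2\big)=\Pr(B\le1-r^2),
$$

where $Z\sim\mathcal N(0,1)$ is independent of $\chi^2_d$. The upper bound follows from $\Pr(Z^2>x)\le e^{-x/2}$ and the Laplace transform of $\chi^2_d$.

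For SGHMC, $p_j=1/N$ and $\tau_j=(j-1)/N$. Then $\sum p_jc_j=1/(2N)$ and $\sum p_jc_j^2=(N^2+2)/(12N^2)$, so $r^2=3/(N^2+2)$. ∎

For example, two SGHMC steps in one dimension have limiting acceptance probability $1/2$, whatever the potential. In general, the limit is one exactly when the mean injection time of the noise is the midpoint. GGMC has this property for every step-size schedule, since it splits each step's noise equally between the two ends of the step. SGHMC has it for no schedule: step sizes $p_jt$ give $\sum p_jc_j=\frac12\sum p_j^2$, so $r\ge1/N$.

## 5. Acceptance probabilities for stochastic gradients and arbitrary targets

One might try to avoid Theorem 1 by choosing other gradient estimates, or by targeting a different law on phase space. On short trajectories, neither change helps.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let the target be any probability distribution on $\mathbb R^{2d}$, let $0<\gamma h\le1$, and let every $f_{k,\zeta}$ be $L$-Lipschitz. If $N^3h^2L\le c$, then*

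$$
A_N\le(1-N^{-2})^{cd}.
$$

The estimates $f_{k,\zeta}$ may be biased, need not be gradients, and may have infinite variance.

**Proof.** All constants in this proof are absolute. As before, it suffices to show $\kappa\ge cd/N^2$, so we may assume $\kappa\le d$. We work under $\mathbb Q$. For a random phase-space vector $x=(x_1,x_2)$, write $\|x\|_*=\max(\|x_1\|/t,\|x_2\|)$.

Solving the recursion gives $s_N=\Lambda s_0+Z(\epsilon)+\mathcal R$. Here $Z$ is linear, $\mathcal R$ collects the gradient terms, and

$$
\Lambda(\theta,m)=(\theta+\alpha m,\ \beta^Nm),\qquad \alpha=h\sum_{k=1}^N\beta^k\le t.
$$

Compare two runs that use the same minibatches, and let $\Delta$ denote their difference. Put $\Theta=\max_k\|\Delta\theta_k\|$ and $\omega=\max_k\|\sigma\sum_{j\le k}\beta^{k-j}\Delta\epsilon_j\|$. Then $\|\Delta\mathcal R\|_*\le tL\Theta$ and $\Theta\le2t\|\Delta s_0\|_*+t\omega+Lt^2\Theta$. Since $Lt^2\le1/2$,

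$$
\|\Delta\mathcal R\|_*\le4Lt^2\big(\|\Delta s_0\|_*+\omega\big). \tag{11}
$$

Let $\Phi_\zeta(s)$ be the end point of the noiseless run from $s$. Define the forward and backward residuals

$$
X=s_N-\Phi_\zeta(s_0),\qquad Y=Fs_0-\Phi_{\zeta^\dagger}(Fs_N).
$$

The reversal (2) exchanges them, so $(X,Y)$ and $(Y,X)$ have the same law.

Take $\epsilon'$ from (T2) with $j=0$. Set $Z=Z(\epsilon')$, $v=\sigma^2\sum_{j=0}^{N-1}\beta^{2j}$ and $\eta=\sqrt v\,(\sqrt\kappa+Lt^2\sqrt d)$. Cauchy–Schwarz gives $\|Z(\epsilon)-Z\|_*\le\sqrt{2v\kappa}$. Comparing the actual run with the noiseless one, we have $\omega\le\sqrt v(\sqrt d+\sqrt{2\kappa})\le3\sqrt{vd}$. Thus (11) gives

$$
\|X-Z\|_*\le C\eta,\qquad\|Y\|_*=\|X\|_*\le C\sqrt{vd}.
$$

Next apply (11) to the noiseless backward runs from $Fs_N$ and from $F\Phi_\zeta(s_0)$. With $y=Fs_0-\Phi_{\zeta^\dagger}(F\Phi_\zeta(s_0))$, we obtain

$$
\|Y-y+\Lambda FZ\|_*\le C\eta,\qquad\text{where}\quad-\Lambda FZ=(-Z_1+\alpha Z_2,\ \beta^NZ_2).
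$$

In particular, $\|y\|_*\le C\sqrt{vd}$. Moreover, $y$ depends only on $(s_0,\zeta)$, so it is independent of the centred vector $Z$. By the symmetry of $(X,Y)$,

$$
0=\mathbb E\big[\langle X_1,Y_2\rangle-\langle Y_1,X_2\rangle\big]
=(1+\beta^N)\,\mathbb E\langle Z_1,Z_2\rangle-\alpha vd+O\big(t\sqrt{vd}\,\eta\big).
$$

Summing geometric series,

$$
\mathbb E\langle Z_1,Z_2\rangle=dh\sigma^2\sum_{j=0}^{N-1}\beta^j(1+\dots+\beta^j)
=dh\sigma^2\,\frac{(1-\beta^N)(1-\beta^{N+1})}{(1-\beta)(1-\beta^2)}.
$$

Hence $(1+\beta^N)\mathbb E\langle Z_1,Z_2\rangle=(h+\alpha)vd$, and the main term above is exactly $hvd$. We conclude that $\sqrt d/N\le C(\sqrt\kappa+Lt^2\sqrt d)$. If $N^3h^2L\le1/(2C)$, this gives $\kappa\ge d/(2CN)^2$. ∎

## 6. Conclusion

Deferring the MH test makes the acceptance probability of SGHMC positive, but it stays exponentially small in $d(N^{-2}+h^2)$. This exponent is sharp, and the small-step limit has a closed form.

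Our bound for all trajectory lengths assumes exact gradients. For stochastic gradients we have treated the small-step limit and the range $N^3h^2L\le c$. The results concern the unmodified phase-space proposal, so they leave room for methods that alter its end points, such as that of Zhang et al. (2020). In high dimension, they give a quantitative reason to use such a method or a symmetric integrator.

## Appendix A. Proof of Lemma 2

We change coordinates so that SGHMC becomes a leapfrog scheme, and compare it with a chain that uses the exact Hamiltonian flow. Such conjugacies between splittings are standard (Leimkuhler et al., 2016). Bias bounds beyond first order were proved for leapfrog schemes under additional smoothness by Camrud et al. (2023), and for midpoint methods with strongly convex $C^2$ potentials by F. Chen et al. (2026). We need only an error $o(h)\sqrt d$, which we derive directly.

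### A.1. Change of coordinates

Let $(\theta,p)=\Psi(\theta,m)$. Since $\lambda^2\sigma^2=1-\beta^2$ and $\lambda^2\bar h=\lambda h$,

$$
\beta p+\sqrt{1-\beta^2}\,\epsilon-\tfrac{\bar h}2\nabla U(\theta)=\lambda\big(\beta m-h\nabla U(\theta)+\sigma\epsilon\big).
$$

In these coordinates, an SGHMC step is therefore the refreshment $\mathsf O:p\mapsto\beta p+\sqrt{1-\beta^2}\,\epsilon$, followed by a leapfrog step of size $\bar h$. Call this kernel $\mathsf G$. Let $\mathsf H$ be the Hamiltonian flow for time $\bar h$. The kernel $\mathsf P=\mathsf O\mathsf H$ preserves $\mu$.

For the rest of this appendix we write $h$ for $\bar h$, so that $1-\beta\asymp h$. Both kernels expand $W_2$ by at most $1+Ch$, and $\Psi^{\pm1}$ are $(1+Ch)$-Lipschitz. With $D=W_2(\nu,\mu)$, it suffices to prove

$$
W_2(\nu\mathsf G^n,\mu)\le\tfrac13D+\tfrac\delta2h\sqrt d. \tag{12}
$$

### A.2. Smoothing and contraction for the exact flow

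Let $\mathcal H$ and $\mathcal I$ denote relative entropy and Fisher information with respect to $\mu$, and put $\mathcal L=\mathcal H+h\mathcal I$. Along the overdamped Langevin flow for $\mu$, the entropy decreases at rate $\mathcal I$, and the $W_2$-speed is at most $\sqrt{\mathcal I}$. The corresponding bound for the heat flow is

$$
W_2\big(\rho,\rho*\mathcal N(0,vI)\big)\le\tfrac v2\|\nabla\log\rho\|_{L^2(\rho)}. \tag{13}
$$

For these facts, see Otto and Villani (2000) and Ambrosio et al. (2008).

The next lemma adapts the coupling of Guillin and Wang (2012) to discrete time. Monmarché (2022) proves modified entropy decay for $\mathsf P$, and exact regularisation when the Hessian is Lipschitz. Allowing a small defect lets us avoid that assumption.

**Lemma 5.** *Let $0<\tau\le1$ and $k=\lceil\tau/h\rceil$, with $h$ small enough depending on $\tau$.*

*(i) For every $\nu$ there is a law $\nu'$ with $W_2(\nu\mathsf P^k,\nu')\le C_\tau\sqrt h\,D$ and $\mathcal L(\nu')\le C_\tau D^2$.*

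*(ii) For $\tau=1$, every $\nu$ satisfies $\mathcal L(\nu\mathsf P^{k+1})\le(1+c)^{-1}\mathcal L(\nu)$.*

**Proof.** *A coupling.* Take two starting points with difference $\xi$. Drive the first copy of $\mathsf P$ by noises $\epsilon_j$, and the second by $\epsilon_j+a_j$, where the shifts are chosen as follows.

Let $\chi$ be the cubic curve with $(\chi,\dot\chi)(0)=\xi$ and $(\chi,\dot\chi)(kh)=0$. On $[0,kh]$, it and its first two derivatives are bounded by $\ell=C_\tau|\xi|$. Let $(y_j,q_j)$ be the difference of the copies after $j$ steps. Choose $a_{j+1}$ so that the momentum difference after the next refreshment is

$$
q_j^+=\big(\chi((j+1)h)-y_j\big)/h.
$$

This shift depends only on the past.

Suppose $|y_j-\chi(jh)|\le h\ell$, as is true for $j=0$. Then $|y_j|,|q_j^+|\le2\ell$, so the two forces differ by at most $C\ell$ during the flow. Hence $|y_{j+1}-\chi((j+1)h)|\le Ch^2\ell$ and $|q_{j+1}-q_j^+|\le Ch\ell$. By induction these bounds hold at every step, and both $q_j$ and $q_j^+$ are within $Ch\ell$ of $\dot\chi(jh)$. Since $a_{j+1}=(q_j^+-\beta q_j)/\sqrt{1-\beta^2}$, we obtain the deterministic bounds

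$$
\sum_j|a_j|^2\le C_\tau|\xi|^2,\qquad|(y_k,q_k)|\le C_\tau h|\xi|. \tag{14}
$$

*Part (i).* Start the copies from an optimal coupling of $\nu$ and $\mu$. Let $\tilde\nu$ be the final law of the second copy. By (14), $W_2(\nu\mathsf P^k,\tilde\nu)\le C_\tau hD$. Without the shifts, that copy would have law $\mu$. The chain rule and data processing therefore give $\mathcal H(\tilde\nu)\le\frac12\mathbb E\sum|a_j|^2\le C_\tau D^2$.

Run the overdamped flow from $\tilde\nu$. At some time in $(0,h]$, its law $\nu'$ satisfies $h\mathcal I(\nu')\le\mathcal H(\tilde\nu)$. It also satisfies $\mathcal H(\nu')\le\mathcal H(\tilde\nu)$ and $W_2(\nu',\tilde\nu)\le\sqrt{h\mathcal H(\tilde\nu)}$. This proves (i).

*Part (ii).* The adjoint of $\mathsf P^{k+1}$ in $L^2(\mu)$ is $\mathsf K=\mathsf H\mathsf P^k\mathsf O$, conjugated by the momentum flip. The flip changes neither $\mathcal H$ nor $\mathcal I$. The bounds (14) also hold for $\mathsf K$, because its two extra steps are Lipschitz under common noise.

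Let $f$ be a probability density with respect to $\mu$, proportional to $\varphi^2+\varepsilon$ with $\varphi\in C_c^\infty$ and $\varepsilon>0$. Put $S=\sum_j\langle a_j,\epsilon_j\rangle$. By (14), $\mathbb Ee^{xS}\le e^{Cx^2|\xi|^2}$ for all real $x$. The weight $\exp(-S-\frac12\sum|a_j|^2)$ makes the shifted noises standard Gaussian. If $s_{\rm end}$ is the end point of the first copy, it follows that

$$
|\mathsf Kf(s+\xi)-\mathsf Kf(s)|\le\big|\mathbb E[f(s_{\rm end})S]\big|+Ch|\xi|\,\mathsf K|\nabla f|(s)+O(|\xi|^2).
$$

The entropy inequality, optimised over $x$, bounds the first term by

$$
C|\xi|\sqrt{\mathsf Kf\,\big(\mathsf K(f\log f)-\mathsf Kf\log\mathsf Kf\big)}.
$$

Letting $\xi\to0$ and using Cauchy–Schwarz, we get

$$
\frac{|\nabla\mathsf Kf|^2}{\mathsf Kf}\le C\Big(\mathsf K(f\log f)-\mathsf Kf\log\mathsf Kf+h^2\,\mathsf K\frac{|\nabla f|^2}f\Big).
$$

Integrating against $\mu$ gives

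$$
\mathcal H(\nu\mathsf P^{k+1})+C^{-1}\mathcal I(\nu\mathsf P^{k+1})\le\mathcal H(\nu)+h^2\mathcal I(\nu).
$$

This extends to every $\nu$ with $\mathcal I(\nu)<\infty$ by approximating $\sqrt{d\nu/d\mu}$ in $H^1(\mu)$. Indeed, the LSI makes the entropy continuous in that norm, and the left side is lower semicontinuous. The right side is at most $\mathcal L(\nu)$. For small $h$, the LSI shows that the left side is at least $(1+c)\mathcal L(\nu\mathsf P^{k+1})$. ∎

Apply both parts with $\tau=1$. Since $\mathsf P$ does not increase $\mathcal H$, (T1) gives

$$
W_2(\nu\mathsf P^{k+j},\mu)\le C\big(e^{-cjh}+e^{Cjh}\sqrt h\big)D.
$$

We can therefore fix a constant $t_*$ such that, for small $h$,

$$
W_2(\nu\mathsf P^n,\mu)\le D/6\qquad\text{whenever }t_*\le nh\le t_*+1. \tag{15}
$$

### A.3. Cancellation in the trapezoidal rule

Fix an integer $b\ge1$. Let $\phi$ be Lebesgue measure on $[0,bh]$ minus the trapezoidal rule with spacing $h$, and define

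$$
R(\theta,p)=\int\nabla U(\theta+rp)\,\phi(dr).
$$

Then $|R|\le Lbh^2|p|$. Also, $R$ is $C_bh$-Lipschitz in $\theta$ and $C_bh^2$-Lipschitz in $p$. For Gaussian inputs, the factor $b$ improves to $\sqrt b$.

**Lemma 6.** *Let $v=h^{3/2}$, and let $x\sim\mathcal N(\bar x,vI)$ and $z\sim\mathcal N(0,I)$ be independent. For every $\bar x$,*

$$
\|R(x,z)\|\le Ch^2\sqrt{bd}+C_bh^{9/4}\sqrt d.
$$

**Proof.** Put $x_r=\bar x+(x-\bar x)\cos(r/\sqrt v)+\sqrt v\,z\sin(r/\sqrt v)$. Then $\|x_r-x-rz\|\le r^2\sqrt{d/v}$. Replacing $R$ by $R'=\int\nabla U(x_r)\phi(dr)$ thus costs at most $C_bh^{9/4}\sqrt d$ in $L^2$.

Expanding $\nabla U(x)$ in Hermite polynomials gives coefficients $a_k\ge0$ with

$$
\mathbb E\langle\nabla U(x_r),\nabla U(x_{r'})\rangle=\sum_{k\ge0}a_k\cos^k\frac{r-r'}{\sqrt v},\qquad\sum_kka_k\le vL^2d.
$$

We have $|\cos^ky-e^{-ky^2/2}|\le ky^4$, and $\phi$ has total mass zero. Writing $\hat\phi$ for its Fourier transform and taking $Z\sim\mathcal N(0,1)$, we get

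$$
\|R'\|^2\le\sum_{k\ge1}a_k\,\mathbb E\big|\hat\phi\big(\sqrt{k/v}\,Z\big)\big|^2+C_bh^6d/v.
$$

The density of $\sqrt{k/v}\,Z$ at $\omega$ is at most $C(k/v)|\omega|^{-3}$. So the sum is at most $Cd\int|\hat\phi(\omega)|^2|\omega|^{-3}d\omega$.

As a distribution, $\phi=K''$, where $K(r)=-\frac12(r-jh)((j+1)h-r)$ on each $[jh,(j+1)h]\subset[0,bh]$, and $K=0$ elsewhere. By Cauchy–Schwarz and Plancherel,

$$
\int|\hat\phi|^2|\omega|^{-3}d\omega=\int|\omega||\hat K|^2d\omega\le C\|K\|_{L^2}\|K'\|_{L^2}\le Cbh^4.
$$

Since $h^6/v=h^{9/2}$, the lemma follows. ∎

### A.4. Comparing the two chains

We will choose $b$ large, and then $h$ small depending on $b$. Let $n$ be a multiple of $b$ with $t_*\le nh\le t_*+1$, and put $B=\sqrt d+D$. For $j\le n$ we have $W_2(\nu\mathsf P^j,\mu)\le CD$. Hence $\|p\|+\|\nabla U(\theta)\|\le CB$ under $\nu\mathsf P^j$.

*One block.* Run $\mathsf G$ and $\mathsf P$ for $b$ steps with the same noise, from $(\theta,p)\sim\nu\mathsf P^j$. All errors below are in $L^2$. Both momenta stay within $C_b\sqrt h\,B$ of $p$. Both positions therefore stay within $C_bh^{3/2}B$ of the line $\theta+rp$.

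The final momentum difference is $\sum_{i=1}^b\beta^{b-i}e_i$. Here $e_i$ is the integral of $\nabla U$ over step $i$ of $\mathsf P$, minus the trapezoidal sum over step $i$ of $\mathsf G$. Replacing both paths by the line changes $e_i$ by at most $C_bh^{5/2}B$, and leaves a term of size at most $Ch^2B$. Replacing $\beta^{b-i}$ by one costs $C_bh^3B$.

So the final momentum difference is $R(\theta,p)$, up to $C_bh^{5/2}B$. The momentum differences at intermediate steps are at most $C_bh^2B$, and the position differences are consequently at most $C_bh^3B$. Thus

$$
W_2(\nu\mathsf P^j\mathsf G^b,\nu\mathsf P^{j+b})\le\|R\|_{L^2(\nu\mathsf P^j)}+C_bh^{5/2}B. \tag{16}
$$

*Early blocks.* Take $\tau=1/b$ and $k=\lceil\tau/h\rceil$. At most $1/(b^2h)+2$ blocks start before step $k$. For these we use $\|R\|\le Cbh^2B$.

*Later blocks.* For $j\ge k$, apply Lemma 5(i) to $\nu\mathsf P^{j-k}$. This gives a law $\nu'$ within $C_b\sqrt h\,D$ of $\nu\mathsf P^j$, with $\mathcal H(\nu')+h\mathcal I(\nu')\le C_bD^2$. Starting from $(\theta,p)\sim\nu'$, we make two replacements.

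1. Replace $p$ by a standard Gaussian independent of $\theta$. By a conditional application of (T1), this moves $p$ by at most $C_bD$.
2. Convolve the law $\rho$ of $\theta$ with $\mathcal N(0,vI)$. By Jensen's inequality, $\|\nabla\log\rho\|\le\sqrt{\mathcal I(\nu')}+\|\nabla U(\theta)\|$. By (13), this moves $\theta$ by at most $C_b(hD+h^{3/2}\sqrt d)$.

The resulting law is a mixture of those in Lemma 6. The Lipschitz bounds on $R$ now give

$$
\|R\|_{L^2(\nu\mathsf P^j)}\le Ch^2\sqrt{bd}+C_b\big(h^{9/4}\sqrt d+h^{3/2}D\big).
$$

*Summation.* There are at most $C/(bh)$ blocks. The remaining steps of $\mathsf G$ amplify each error (16) by at most $e^{C(t_*+1)}$, which does not depend on $b$. Telescoping gives

$$
W_2(\nu\mathsf G^n,\nu\mathsf P^n)\le Cb^{-1/2}h\sqrt d+C_b\big(h^{5/4}\sqrt d+h^{1/2}D\big).
$$

Choose $b$ so that $Cb^{-1/2}\le\delta/4$. For small $h$, the right side is at most $\frac\delta2h\sqrt d+D/6$. With (15), this proves (12) and hence Lemma 2. ∎

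## Appendix B. The Gaussian lower bound

We prove Theorem 1(c), which is trivial for $N=1$. Let $N\ge2$, and let $\Gamma_0$ be the law of the end points of exact Langevin dynamics, run for time $t$ from $\mu$. This law is invariant under (2). By Le Cam's and Jensen's inequalities,

$$
A_N\ge\tfrac12\Big(\int\sqrt{d\Gamma\,d\Gamma^\dagger}\Big)^2\ge\tfrac12e^{-2\mathrm{KL}(\Gamma_0|\Gamma)}.
$$

The coordinates are independent. It therefore suffices to prove $\mathrm{KL}(\Gamma_0|\Gamma)\le C(N^{-2}+h^2)$ for $d=1$. Put

$$
J=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix},\quad
J_h=\begin{pmatrix}1-h^2&h\beta\\-h&\beta\end{pmatrix},\quad
f(r)=e^{rJ}\binom01,\quad f_k=J_h^k\binom h1.
$$

Given $s_0$, the exact and numerical end points are Gaussian. Their means are $e^{tJ}s_0$ and $J_h^Ns_0$, and their covariances are

$$
\Sigma=2\gamma\int_0^tf(r)f(r)^\top dr,\qquad\Sigma'=2\gamma h\sum_{k=0}^{N-1}f_kf_k^\top.
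$$

The matrix $J$ is stable and $J_h=e^{hJ}+O(h^2)$. Hence $|J_h^k-e^{khJ}|\le Ckh^2e^{-ckh}$, and $|f_k-f(r)|\le Che^{-cr}$ for $r\in[kh,(k+1)h]$.

Let $\ell=\min(t,1)$, $S=\mathrm{diag}(\ell^{-3/2},\ell^{-1/2})$ and $\eta=h/\ell=\max(1/N,h)$. The first entry of $f(r)$ is $O(r)$, so $|Sf(r)|\le C\ell^{-1/2}e^{-cr}$ for $r\le t$. Also $|S(f_k-f(r))|\le C\eta\,\ell^{-1/2}e^{-cr}$. It follows that

$$
|S(\Sigma'-\Sigma)S|\le C\eta,\qquad|S(J_h^N-e^{tJ})|\le C\eta.
$$

The matrix $S\Sigma S$ is continuous and positive definite for $t\in(0,\infty)$, with positive definite limits at both ends. Its eigenvalues therefore lie in $[c,C]$. The same holds for $S\Sigma'S$ when $\eta$ is small, that is, when $h$ is small and $N$ exceeds a constant $N_0$. For each of the finitely many $2\le N\le N_0$,

$$
S\Sigma'S\longrightarrow\frac{2\gamma}N\sum_{k=1}^N\binom{k/N}1\binom{k/N}1^{\!\top}\qquad\text{as }h\to0,
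$$

and this limit is positive definite. So the eigenvalue bounds hold for every $N\ge2$ once $h\le h_0$. The formula for the KL divergence between Gaussians, averaged over $s_0\sim\mu$, now gives $\mathrm{KL}(\Gamma_0|\Gamma)\le C\eta^2\le C(N^{-2}+h^2)$. ∎
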